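# One-Shot Private Clustering of Federated Clients: A Sharp Threshold in Mixed Linear Regression, Attained by Loss Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data a federated client needs if it is to be clustered from a single differentially private message. We work in the model used to analyze the loss vector algorithm CLoVE. There are $M$ clients, each holding $n$ Gaussian regression records in dimension $d$ with fixed noise level $\sigma>0$. They fall into a fixed number of equally likely clusters, whose unit-norm models have fixed separation $\Delta\le\sqrt2$. Every message must satisfy $\rho$-zero-concentrated differential privacy with respect to erasing one record. For bounded $\rho$ and $\log M=o(\rho d)$, we prove that no one-shot protocol recovers the clusters exactly below

$$n^*=\frac1\Delta\sqrt{\frac{2\pi(1+\sigma^2)\,d\log M}{\rho}}$$

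records per client, whatever the clients send. When $d=o(n^*M)$, normalized and noised loss vectors succeed above $n^*$. They are therefore an optimal private embedding, including the constant. With $M\ge d^3$ clients, a second round reduces the requirement to $O(\log M+\sqrt{\log M/\rho})$ at the same total privacy budget.

## 1 Introduction

In federated learning, clients train models together while keeping their data local. When the clients fall into groups with different data distributions, Clustered Federated Learning (CFL) trains one model per group (Ghosh et al., 2020). The groups are unknown, so many methods ask each client for an *embedding* of its data and cluster the embeddings at the server. Examples include model updates (Duan et al., 2022) and principal vectors (Vahidian et al., 2023).

CLoVE (Bhatia et al., 2026) embeds a client as its vector of losses on a list of broadcast models. Its main guarantee, for mixed linear regression, is recovery of all clusters in one shot from random models. The sample condition of that guarantee, $dK^4\,\mathrm{polylog}(M)=o(nM)$ for $K$ clusters, lets the number of clients pay for the dimension. Bhatia et al. also propose adding differential privacy (DP), and expect that its effect on the clustering can be controlled by keeping the noise moderate. They leave this trade-off open.

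In this paper, we determine the trade-off. Under record-level privacy, additional clients can no longer pay for the dimension: each client needs on the order of $\sqrt{d\log M/\rho}$ records of its own. No other embedding avoids this cost, and suitably normalized loss vectors pay asymptotically nothing beyond it.

Our **contributions**, all under the assumptions listed in Section 4, are the following.

- **A lower bound for every embedding.** With $n\le(1-\eta)n^*$, every one-shot private protocol fails with probability tending to one. Message length and computation are unrestricted, and the server may be told the optimal models once the messages are sent.
- **Optimality of loss vectors.** With $n\ge(1+\eta)n^*$ and $d=o(n^*M)$, a polynomial-time private variant of CLoVE's clustering step succeeds.
- **Approximate privacy.** The lower bound extends to $(\varepsilon,\delta)$-DP with small $\delta$, where it has order $\sqrt{d\log M}/\varepsilon$.
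- **An exponential gain from a second round.** For constant $\rho$ and $M=d^3$, one private round needs $\Theta(\sqrt{d\log d})$ records per client. Two private rounds, or one round without privacy, need only $O(\log d)$.

## 2 Related Work

The closest work on private CFL is that of Malekmohammadi et al. (2024), who also protect individual records against an untrusted server. They model the noisy first-round updates of their algorithm as a Gaussian mixture and compute the overlap of its components. We bound this overlap from below for all private messages. We know of no earlier lower bound on the records per client for this task that grows with the dimension. Chen et al. (2023) study private recovery of communities and mixtures, but with a trusted curator.

Lower bounds for private estimation often use fingerprinting (Bun et al., 2014), the score attack (Cai et al., 2023), or Fisher information (Barnes et al., 2020). Cai et al. (2024a,b) obtain minimax rates for federated estimation and testing in our trust model. Those errors vanish as clients are added, whereas the obstacle studied here remains. The scale $\sqrt d$ and the idea of bounding the score one record at a time come from this literature. A sharp clustering threshold needs two further steps. First, the direct score bound for regression is proportional to $1/\sigma$, which is loose in CLoVE's low-noise regime, and we replace that factor by $1/\sqrt{1+\sigma^2}$. Second, we convert an average bound on the score into an exact error exponent.

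Our upper bounds use established clustering tools. The error exponent for sub-Gaussian mixtures appears in Lu and Zhou (2016). Spectral projection before $k$-means follows Kumar and Kannan (2010), and the leave-one-out assignment follows Gao et al. (2017). The two-round protocol learns the span of the optimal models before clustering, as Kong et al. (2020) do without privacy. Exponential gains from interaction are known for other problems under local privacy (Kasiviswanathan et al., 2011; Daniely and Feldman, 2019).

## 3 Federated Clustering from Private Embeddings

Client $i\in[M]$ belongs to cluster $s(i)\in[K]$ and holds $n$ independent records with law $P_{\theta^*_{s(i)}}$. Under $P_\theta$, a record $z=(x,y)$ satisfies

$$y=\langle\theta,x\rangle+\xi,\qquad x\sim\mathcal N(0,I_d),\quad \xi\sim\mathcal N(0,\sigma^2),$$

with $x$ and $\xi$ independent. The loss is $f(\theta;x,y)=(\langle\theta,x\rangle-y)^2$.

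In a *one-shot protocol*, the server first broadcasts any information that is independent of the data, the labels and the optimal models. Each client replies with one message, computed from the broadcast, its records and its private randomness. Different clients may use different rules. The server then outputs a partition. The protocol *recovers the clusters* if this partition is exactly the true one.

Two datasets are *neighbors* if one results from the other by erasing a record, that is, replacing it with $\bot=(0,0)$. A protocol is $\rho$-zCDP (Bun and Steinke, 2016) if, for every client and every broadcast, the message law $Q$ satisfies

$$\mathrm D_\alpha\big(Q(D)\,\|\,Q(D')\big)\le\rho\alpha\qquad\text{for all }\alpha>1\text{ and all neighbors }D,D'.$$

Here $\mathrm D_\alpha$ is the Rényi divergence. The protocol is $(\varepsilon,\delta)$-DP if instead $Q(D)(E)\le e^\varepsilon Q(D')(E)+\delta$ for all events $E$. With two rounds, the requirement applies to a client's two messages jointly.

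> **Algorithm 1: Private loss vector clustering**
>
> **Input:** budget $\rho$, number of clusters $K$, and $W=[w_1,\dots,w_N]\in\mathbb R^{d\times N}$ with orthonormal columns.
>
> 1. Server: broadcast the $2N$ models $\pm w_1,\dots,\pm w_N$.
> 2. Client $i$: for each record, compute $\big(f(-w_l;x,y)-f(w_l;x,y)\big)_{l\in[N]}=4y\,W^\top x$. Scale it to a unit vector $u(x,y)$, leaving a zero vector unchanged.
> 3. Client $i$: send $A_i=\sum_{j=1}^n u(x_j,y_j)+\mathcal N\big(0,\frac1{2\rho}I_N\big)$.
> 4. Server: for each $i$, take a best approximation of rank at most $K$ to the matrix of the other $M-1$ messages. Run a constant-factor $k$-means approximation with $K$ centers on its rows (e.g., Kanungo et al., 2004). Select the center nearest to $A_i$.
> 5. Server: label client $i$ by the center of the run for client 1 that is nearest to its selected center.

Step 2 departs from CLoVE in two ways. The subtraction removes the terms $y^2$ and $\langle w_l,x\rangle^2$, which have the same means in every cluster. The normalization makes each record use the full permitted sensitivity. Erasing a record moves the sum in step 3 by at most 1, so the algorithm is $\rho$-zCDP.

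## 4 Theoretical analysis of private one-shot clustering

We state the results and outline the arguments here. Appendix A contains the full proofs.

**Assumptions:**

1. $K\ge2$, $\sigma>0$ and $\Delta\in(0,\sqrt2]$ are fixed. The optimal models are *admissible*: they have unit norm and pairwise distances at least $\Delta$.
2. The labels $s(i)$ are independent and uniform on $[K]$.
3. $d,M\to\infty$, the budget $\rho$ is at most a constant $\rho_0$, and $\log M=o(\rho d)$.

Fix $\eta\in(0,1)$, and write

$$\nu=\sqrt{1+\sigma^2},\qquad n^*=\frac\nu\Delta\sqrt{\frac{2\pi d\log M}\rho}.$$

The condition $\log M=o(\rho d)$ is equivalent to $n^*=o(d)$. A client at the threshold therefore has too few records to fit its model alone.

**Theorem 4.1.** *There is a distribution on admissible optimal models such that, if $n\le(1-\eta)n^*$, every one-shot $\rho$-zCDP protocol recovers the clusters with probability $o(1)$. This holds even if the server is given the optimal models after the messages are sent.*

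The proof has three steps. Lemma A.1 shows that, for a typical optimal model $\theta$, the tangential gradient in $\theta$ of a one-record statistic is governed by its correlation with $yx$. Lemma A.2 uses privacy to bound this correlation. It gives the score of a whole message an average norm of at most $(1+o(1))\frac{2n}{\nu}\sqrt{\rho/\pi}$. Lemma A.3 then uses concentration on the sphere to show that the message laws of two clusters overlap in mass much larger than $1/M$.

The next theorem shows that the constant is exact.

**Theorem 4.2.** *Suppose that $n\ge(1+\eta)n^*$ and $d=o(n^*M)$. Choose any $N\le d$ with $\rho n^*=o(N)$ and $N=o(M\log M)$; such a choice exists. Run Algorithm 1 with uniformly random $W$ on $\lceil(1+\eta)n^*\rceil$ records per client. For all admissible optimal models, it recovers the clusters with probability $1-o(1)$.*

The condition $d=o(n^*M)$ asks that the total number of records be much larger than the dimension, as in the analysis of CLoVE.

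**Theorem 4.3.** *Let $\rho=\sinh^2(\varepsilon)/\pi$ satisfy Assumption 3, and let $\delta=o(1/n^*)$. The conclusion of Theorem 4.1 holds for one-shot $(\varepsilon,\delta)$-DP protocols whenever*

$$n\le(1-\eta)\,n^*=(1-\eta)\,\frac{\pi\nu\sqrt{2d\log M}}{\Delta\sinh\varepsilon}.$$

Finally, with enough clients the factor $\sqrt d$ disappears if we drop either the one-shot requirement or privacy.

**Theorem 4.4.** *Let $M\ge d^3$. There is a constant $C$ such that, for all admissible optimal models, the clusters are recovered with probability $1-o(1)$*

*(a) by a two-round $\rho$-zCDP protocol that sends only the messages of Algorithm 1, if $n\ge C(\log M+\sqrt{\log M/\rho})$;*

*(b) by Algorithm 1 with $W=I_d$ and no added noise, if $n\ge C\log M$.*

Part (b) is a routine consequence of spectral clustering and is included for comparison.

## 5 Conclusion

In the Gaussian regression setting above, one-shot private clustering has a sharp threshold in the number of records per client, and loss vectors attain it. A private version of CLoVE's one-shot guarantee must therefore depend on $\sqrt d$, whichever embedding it uses. With many clients, a second round removes this dependence. The smallest number of clients for which it does so remains open.

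## A Theoretical analysis

### A.1 Background

Constants $C,c>0$ depend only on $K,\sigma,\Delta,\rho_0$ and the $k$-means approximation factor, and may change between lines. Matrix norms are operator norms unless marked $F$. For a unit vector $\theta$, let $\Pi_\theta=I-\theta\theta^\top$. Assumption 3 gives

$$n^*=o(d),\qquad \rho n^*\to\infty. \tag{1}$$

A centered vector $Z$ has *variance proxy* $\tau^2$ if $\mathbb E\exp\langle t,Z\rangle\le\exp(\tau^2\|t\|^2/2)$ for all $t$. We use four standard facts.

- **(F1)** A 1-Lipschitz function of a uniform point on $S^{k}\subset\mathbb R^{k+1}$ exceeds its median by $t$ or more with probability at most $e^{-(k-1)t^2/2}$. The same bound holds below the median (Ledoux, 2001, Theorem 2.3).
- **(F2)** A law $Q$ on $\mathbb R^d$ satisfies $\|\mathbb E_Qx\|^2\le2\,\mathrm{KL}(Q\,\|\,\mathcal N(0,I_d))$. This is the Donsker–Varadhan inequality applied to linear functions.
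- **(F3)** Adding $\mathcal N(0,I/(2\rho))$ to a statistic of sensitivity 1 is $\rho$-zCDP. Budgets add under adaptive composition, and post-processing preserves privacy (Bun and Steinke, 2016).
- **(F4)** The following sub-Gaussian estimates hold (see Vershynin, 2012; the last two follow from the usual net argument).
  - A uniform point on $S^{N-1}$ has sub-Gaussian norm at most $C/\sqrt N$.
  - An $M\times N$ matrix with independent centered rows of variance proxy $\tau^2$ has squared norm at most $C\tau^2(M+N)$, with probability at least $1-e^{-M}$.
  - For $M\ge d$ i.i.d. vectors in $\mathbb R^d$ of sub-Gaussian norm at most $\tau$, the empirical second-moment matrix is within $C\tau^2\sqrt{d/M}$ of its mean, with probability at least $1-2e^{-d}$.

**The hard distribution.** Draw $\mu$ uniformly from $S^{d-1}$, and $\phi$ uniformly from the unit sphere of $\mu^\perp$. Set

$$\theta_1^*=\sqrt{1-\Delta^2/4}\;\mu+\tfrac\Delta2\phi,\qquad \theta_2^*=\sqrt{1-\Delta^2/4}\;\mu-\tfrac\Delta2\phi.$$

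Choose $\theta^*_3,\dots,\theta^*_K$ orthonormal and orthogonal to $\mu$ and $\phi$. These models are admissible, and $\theta_1^*$ is uniform on $S^{d-1}$.

**Reduction to finite messages.** Our lower bounds are uniform over the clients' rules, so we may condition on the broadcast and on the server's randomness. The output is then a finitely valued measurable function of the optimal models and the messages. Finite unions of rectangles are dense in a product $\sigma$-algebra under any probability measure. Hence, changing the output on an event of arbitrarily small probability, we may assume that it depends on each message only through a finite partition. Coarsening a message preserves privacy. We therefore assume that messages take finitely many values.

Fix a client, and let $q(a\mid D)$ be the probability that it sends $a$ on dataset $D$. For $\theta\in\mathbb R^d$, write $\mathbb E_\theta$ for expectation over records drawn from $P_\theta$, and define

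$$m_a(\theta)=\mathbb E_\theta\, q(a\mid D),\qquad H_a(\theta)=\mathbb E_\theta\Big[q(a\mid D)\sum_jx_jx_j^\top\Big],\qquad \Gamma(\theta)=\sum_a\|\nabla m_a(\theta)\|.$$

With $\xi_j=y_j-\langle\theta,x_j\rangle$, differentiating the Gaussian density gives

$$\nabla m_a(\theta)=\sigma^{-2}\,\mathbb E_\theta\Big[q(a\mid D)\sum_jx_j\xi_j\Big]. \tag{2}$$

The laws $P_\theta$ are mutually absolutely continuous, so each $m_a$ is either identically zero or everywhere positive. In the latter case, $m_a(\theta')/m_a(\theta)$ is the conditional expectation under $\theta$, given the message $a$, of the likelihood ratio

$$\exp\Big(\frac1{\sigma^{2}}\sum_j\xi_j\langle x_j,\theta'-\theta\rangle-\frac1{2\sigma^2}\sum_j\langle x_j,\theta'-\theta\rangle^2\Big).$$

Jensen's inequality and (2) therefore give

$$m_a(\theta)\le m_a(\theta')\exp\Big(\frac{\|\nabla m_a(\theta)\|}{m_a(\theta)}\|\theta'-\theta\|+\frac{\|H_a(\theta)\|}{2\sigma^2m_a(\theta)}\|\theta'-\theta\|^2\Big). \tag{3}$$

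Both coefficients in (3) are evaluated at $\theta$, so no regularity is needed at $\theta'$.

### A.2 Results: lower bounds

We begin with a single record. Let $\bar P=\mathcal N(0,I_d)\otimes\mathcal N(0,\nu^2)$ be the law under which $x$ and $y$ are independent, and let $\bar{\mathbb E}$ be its expectation. The first lemma uses Bessel's inequality in the manner of statistical query lower bounds (Blum et al., 1994).

**Lemma A.1.** *Let $(p_a)$ be a probability vector. Let $h_a$ be bounded measurable functions with $\sum_ap_a(h_a(z)-1)^2\le\chi^2$ for every record $z$. Put*

$$g_a(\theta)=\mathbb E_\theta h_a(z),\qquad b_a=\nu^{-2}\,\bar{\mathbb E}[h_a(x,y)\,yx].$$

*Let $V$ be a fixed subspace of dimension at least $d/2$. Let $\theta,\bar\theta$ be random unit vectors, with $\bar\theta$ uniform on the unit sphere of $V$. Then*

$$\mathbb E\sum_ap_a\big\|\Pi_\theta\nabla g_a(\theta)-\Pi_{\bar\theta}b_a\big\|\le C\chi\big(\mathbb E\|\theta-\bar\theta\|+d^{-1/2}\big).$$

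*Proof.* Replacing $h_a$ by $\bar h_a=h_a-1$ changes neither $\nabla g_a$ nor $b_a$. For every law $P$ on records, Jensen's inequality gives

$$\sum_ap_a\|\bar h_a\|_{L^2(P)}\le\chi. \tag{4}$$

We first move from $\theta$ to $\bar\theta$. At any $\vartheta\in\mathbb R^d$, the first two derivatives of $g_a$ in a unit direction $e$ are

$$\sigma^{-2}\,\mathbb E_\vartheta[\bar h_a\langle x,e\rangle\xi]\qquad\text{and}\qquad\sigma^{-4}\,\mathbb E_\vartheta[\bar h_a\langle x,e\rangle^2(\xi^2-\sigma^2)].$$

By Cauchy–Schwarz and (4), we have $\sum_ap_a\|\nabla g_a(\vartheta)\|\le\chi/\sigma$ and $\sum_ap_a\|\nabla^2g_a(\vartheta)\|\le\sqrt6\,\chi/\sigma^2$. Integrating along the segment from $\bar\theta$ to $\theta$, and using $\|\Pi_\theta-\Pi_{\bar\theta}\|\le\|\theta-\bar\theta\|$, we get

$$\sum_ap_a\big\|\Pi_\theta\nabla g_a(\theta)-\Pi_{\bar\theta}\nabla g_a(\bar\theta)\big\|\le C\chi\|\theta-\bar\theta\|. \tag{5}$$

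Next we compare $\nabla g_a(\bar\theta)$ with $b_a$. Let $\varphi_s$ be the density of $\mathcal N(0,s^2)$. The density of $P_\vartheta$ with respect to $\bar P$ is $\Lambda(\langle x,\vartheta\rangle,y)$, where $\Lambda(t,y)=\varphi_\sigma(y-t)/\varphi_\nu(y)$. Define $\psi(t,y)=\partial_t\Lambda(t,y)-y/\nu^2$. For a unit vector $e$,

$$\nabla g_a(e)-b_a=\bar{\mathbb E}\big[\bar h_a\,x\,\psi(\langle x,e\rangle,y)\big].$$

For $t\sim\mathcal N(0,1)$ we have $\mathbb E_t\varphi_\sigma(y-t)=\varphi_\nu(y)$. Differentiating in $y$ shows that $\mathbb E_t\psi(t,y)=0$ for every $y$.

Moreover, $\psi$ has finite norm $\|\psi\|$ in $L^2(\mathcal N(0,1)\otimes\mathcal N(0,\nu^2))$. Indeed, Mehler's formula gives $\Lambda=\sum_{k\ge0}\nu^{-k}\mathsf h_k(t)\mathsf h_k(y/\nu)$ in orthonormal Hermite polynomials, so $\|\psi\|^2=\sum_{k\ge2}k\nu^{-2k}\le\nu^2/\sigma^4$.

Take any orthonormal basis $e_1,\dots,e_d$, and write $x^{(l)}=\langle x,e_l\rangle$. For $k\ne l$, consider the functions $F_{kl}=x^{(k)}\psi(x^{(l)},y)$. If two of them have different unordered index pairs, some coordinate occurs in only one of them. Integrating that coordinate shows that they are orthogonal in $L^2(\bar P)$. Applying Bessel's inequality separately to the families $k<l$ and $k>l$ gives

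$$\sum_{l=1}^d\big\|\Pi_{e_l}(\nabla g_a(e_l)-b_a)\big\|^2=\sum_{k\ne l}\big(\bar{\mathbb E}[\bar h_aF_{kl}]\big)^2\le2\|\psi\|^2\|\bar h_a\|^2_{L^2(\bar P)}.$$

Now let the first $\dim V$ basis vectors form a uniformly random orthonormal basis of $V$. Each has the law of $\bar\theta$, so

$$\mathbb E\big\|\Pi_{\bar\theta}(\nabla g_a(\bar\theta)-b_a)\big\|\le2\|\psi\|\,\|\bar h_a\|_{L^2(\bar P)}\,d^{-1/2}.$$

Sum with weights $p_a$, apply (4), and add the expectation of (5). ∎

We now bound the score of a whole message. Set

$$\lambda=\frac2\nu\sqrt{\frac\rho\pi},\qquad\text{so that}\qquad\frac{n^*\lambda\Delta}{2\sqrt d}=\sqrt{2\log M}. \tag{6}$$

**Lemma A.2.** *Let the client be $\rho$-zCDP, let $n\le d/2$, and let $\theta$ be uniform on $S^{d-1}$. Then*

$$\mathbb E\big(\Gamma(\theta)-n\lambda\big)_+\le C\big(\sqrt n+n\sqrt{\rho n/d}\big).$$

*Also, $\sum_a\|H_a(\theta)\|\le Cn$ for every $\theta$.*

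*Proof.* Fix $j$ and the other records $D_{-j}$. Write $q(a\mid D_{-j},z)$ for the message law when record $j$ is $z$, and put

$$p_a=q(a\mid D_{-j},\bot),\qquad h_a(z)=q(a\mid D_{-j},z)/p_a.$$

If $p_a=0$, privacy forces the numerator to vanish, and we set $h_a=1$. The Rényi bounds at order 2 and at orders tending to 1 give, for every $z$,

$$\sum_ap_a(h_a(z)-1)^2\le\chi^2:=e^{2\rho}-1\le C\rho,\qquad \mathrm{KL}\big(q(\cdot\mid D_{-j},z)\,\|\,p\big)\le\rho.$$

Define $g_a$ and $b_a$ as in Lemma A.1.

*The main term.* Fix $y$. Draw $x\sim\mathcal N(0,I_d)$, and then a message $A$ from $q(\cdot\mid D_{-j},(x,y))$. The KL bound gives $I(x;A)\le\rho$. By (F2),

$$\sum_ap_a\big\|\mathbb E_x[h_a(x,y)\,x]\big\|=\mathbb E\big\|\mathbb E[x\mid A]\big\|\le\sqrt{2I(x;A)}\le\sqrt{2\rho}.$$

Since $\bar{\mathbb E}|y|=\nu\sqrt{2/\pi}$, we obtain, for every $D_{-j}$,

$$\sum_ap_a\|b_a\|\le\nu^{-2}\cdot\nu\sqrt{2/\pi}\cdot\sqrt{2\rho}=\lambda. \tag{7}$$

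*The error term.* Let $D\sim P_\theta^n$, and let $V$ be the orthogonal complement of the features in $D_{-j}$. Let $\theta_V$ be the projection of $\theta$ onto $V$, and let $\bar\theta=\theta_V/\|\theta_V\|$.

The likelihood of $D_{-j}$ does not depend on $\theta_V$. Hence, given $D_{-j}$, the vector $\bar\theta$ is uniform on the unit sphere of $V$. Since the features are independent of $\theta$,

$$\mathbb E\|\theta-\bar\theta\|^2=2\,\mathbb E(1-\|\theta_V\|)\le2\,\mathbb E(1-\|\theta_V\|^2)\le2n/d.$$

Let $R_j=\sum_ap_a\|\Pi_\theta\nabla g_a(\theta)-\Pi_{\bar\theta}b_a\|$. Applying Lemma A.1 conditionally on $D_{-j}$ gives $\mathbb ER_j\le C\sqrt{\rho n/d}$.

*Summing over records.* The $j$-th term of (2) equals $\mathbb E[p_a\nabla g_a(\theta)\mid\theta]$, where the expectation is over $D_{-j}$. By (7),

$$\sum_a\|\Pi_\theta\nabla m_a(\theta)\|\le n\lambda+\sum_j\mathbb E[R_j\mid\theta].$$

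For the radial component, (2) gives

$$\sum_a|\langle\theta,\nabla m_a(\theta)\rangle|\le\sigma^{-2}\,\mathbb E_\theta\Big|\sum_j\langle\theta,x_j\rangle\xi_j\Big|\le\sqrt n/\sigma.$$

These two bounds prove the first claim.

For the second claim, Cauchy–Schwarz gives $\|\mathbb E_\theta[h_a\,xx^\top]\|\le1+\sqrt3\,\|h_a-1\|_{L^2(P_\theta)}$. By (4), each record contributes at most $1+\sqrt3\,\chi$ to $\sum_a\|H_a(\theta)\|$. ∎

From now on take $n=\lfloor(1-\eta)n^*\rfloor$. This loses no generality in the lower bounds, because a client can ignore extra records. By (1) and Lemma A.2, there is a sequence $\zeta\to0$, independent of the client's rule, such that

$$\mathbb E\big(\Gamma(\theta_1^*)-n\lambda\big)_+\le\zeta n\lambda,\qquad \sup_\theta\sum_a\|H_a(\theta)\|\le\zeta^2d. \tag{8}$$

The rest of the argument uses privacy only through (8).

**Lemma A.3.** *If (8) holds, then with probability $1-o(1)$ over $(\mu,\phi)$, uniformly in the client's rule,*

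$$\Omega:=\sum_a\min\{m_a(\theta_1^*),m_a(\theta_2^*)\}\ge\frac\eta8\,M^{-1+\eta^2/2}.$$

*Proof.* Call a pair $(a,\theta)$ *regular* if

$$\|\nabla m_a(\theta)\|\le(1+\eta)n\lambda\,m_a(\theta)\qquad\text{and}\qquad\|H_a(\theta)\|\le\zeta d\,m_a(\theta).$$

At any $\theta$, the irregular messages have total probability at most $\Gamma(\theta)/((1+\eta)n\lambda)+\zeta$. Define

$$r_a=\mathbb E\big[m_a(\theta_1^*)\,\mathbf 1\{(a,\theta_1^*)\text{ is regular}\}\ \big|\ \mu\big].$$

Then

$$\sum_ar_a\ge\frac\eta{1+\eta}-\zeta-\frac{\mathbb E[(\Gamma(\theta_1^*)-n\lambda)_+\mid\mu]}{n\lambda}.$$

By (8) and Markov's inequality, $\sum_ar_a\ge\eta/4$ with probability $1-o(1)$. Fix a $\mu$ for which this holds. The remaining randomness is $\phi$, which is uniform on a copy of $S^{d-2}$.

Put $t=(1-\eta^2/2)\log M$ and $\omega=(\log M)^{1/4}$. For each $a$ with $r_a>0$, define the closed set

$$B_a=\{\phi:\ m_a(\theta_1^*)\le e^{-t}r_a\}.$$

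We claim that $\mathbb P(B_a)\le e^{-\omega^2/2}$ for all such $a$, once $d$ and $M$ are large.

Suppose otherwise, and let $U=\sqrt{d-3}\,\mathrm{dist}(\phi,B_a)$. Since $U$ vanishes on $B_a$, the lower tail in (F1) shows that its median is at most $\omega$. The upper tail then shows that $U$ is stochastically dominated by $\omega+R$, where $\mathbb P(R\ge x)=e^{-x^2/2}$ for $x\ge0$.

Whenever $(a,\theta_1^*)$ is regular, apply (3) with $\theta'$ the model given by a point of $B_a$ nearest to $\phi$. Then $\|\theta'-\theta_1^*\|=\Delta U/(2\sqrt{d-3})$, so

$$m_a(\theta_1^*)\le e^{-t}r_a\,e^{\ell U+\kappa U^2},\qquad \ell=\frac{(1+\eta)n\lambda\Delta}{2\sqrt{d-3}},\quad\kappa=\frac{\zeta d\Delta^2}{8\sigma^2(d-3)}.$$

Integrating over the regular $\phi$ and dividing by $r_a$ gives $e^t\le\mathbb E\,e^{\ell U+\kappa U^2}$.

To bound this expectation, we use

$$\ell R\le\frac{\ell^2}{2(1-\eta^2)}+\frac{(1-\eta^2)R^2}2,\qquad(\omega+R)^2\le2\omega^2+2R^2,\qquad\mathbb E\,e^{xR^2/2}=\frac1{1-x}\quad(x<1).$$

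Since $\kappa\to0$, these give

$$e^t\le\frac1{\eta^2-4\kappa}\exp\Big(\frac{\ell^2}{2(1-\eta^2)}+\ell\omega+2\kappa\omega^2\Big).$$

By (6), $\ell^2/2=(1+o(1))(1-\eta^2)^2\log M$. The right side is therefore $M^{1-\eta^2+o(1)}$, which contradicts the choice of $t$. This proves the claim.

The vector $-\phi$ has the same law as $\phi$. By Markov's inequality, with probability at least $1-4e^{-\omega^2/2}$, the messages with $\phi\notin B_a$ and $-\phi\notin B_a$ carry at least half of $\sum_ar_a$. For each such message, both $m_a(\theta_1^*)$ and $m_a(\theta_2^*)$ exceed $e^{-t}r_a$. Hence $\Omega\ge e^{-t}\eta/8$. ∎

**Proof of Theorem 4.1.** Let $m^i_a$ and $\Omega_i$ denote the quantities above for client $i$. By Lemma A.3, the expected fraction of clients violating its bound is $o(1)$. So with probability $1-o(1)$ at least half of the clients satisfy it, and $\sum_i\Omega_i\ge\frac\eta{16}M^{\eta^2/2}$.

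Given the optimal models, the pairs (label, message) are independent across clients. The probability of guessing every label is therefore at most

$$\prod_i\frac1K\sum_a\max_km^i_a(\theta_k^*)\le\prod_i\Big(1-\frac{\Omega_i}K\Big).$$

The inequality holds because the maximum of $K$ nonnegative numbers is at most their sum minus the smaller of the first two.

Giving the blocks of a correct partition distinct random names yields the correct labels with probability at least $1/K!$. The probability of recovering the clusters is thus at most $o(1)+K!\exp\big(-\frac{\eta}{16K}M^{\eta^2/2}\big)=o(1)$. ∎

**Proof of Theorem 4.3.** It suffices to establish (8). In the proof of Lemma A.2, let $h_a(z)$ be the same ratio clipped to $[e^{-\varepsilon},e^\varepsilon]$, again with $h_a=1$ if $p_a=0$. The DP inequality, applied in both directions, gives

$$q(a\mid D_{-j},z)=p_ah_a(z)+v_a(z),\qquad\sum_a|v_a(z)|\le2\delta.$$

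Lemma A.1 applies with $\chi=e^\varepsilon-1\le2\sinh\varepsilon\le C\sqrt\rho$. Subtracting a constant from $h_a$ does not change $b_a$, and $|h_a-\cosh\varepsilon|\le\sinh\varepsilon$. So for every unit vector $e$,

$$\langle e,b_a\rangle\le\frac{\sinh\varepsilon}{\nu^{2}}\,\bar{\mathbb E}|y\langle e,x\rangle|=\frac{2\sinh\varepsilon}{\pi\nu}=\lambda.$$

This is (7), so the terms $p_ah_a$ obey the bounds of Lemma A.2.

The terms $v_a$ add at most $2n\delta\,\mathbb E\|x\xi\|/\sigma^2\le2n\delta\sqrt d/\sigma$ to $\Gamma$. They add at most $2n\delta\,\mathbb E\|x\|^2=2n\delta d$ to $\sum_a\|H_a\|$. Since $\delta=o(1/n^*)$, equation (6) shows that the first addition is $o(n\lambda)$, and the second is $o(d)$. Thus (8) holds. ∎

### A.3 Results: upper bounds

We first compute the mean and the spread of the messages of Algorithm 1.

**Lemma A.4.** *Fix $W$ and a unit vector $\theta$, and put $\tilde\theta=W^\top\theta$. Then*

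$$\Big\|\sqrt N\,\mathbb E_\theta u-\sqrt{\tfrac2\pi}\,\frac{\tilde\theta}\nu\Big\|\le\frac{\sqrt2\,\|\tilde\theta\|}{\sigma\sqrt N}.$$

*The centered message of a client with optimal model $\theta$ has variance proxy $\frac1{2\rho}+\frac{Cn}N$.*

*Proof.* Let $\tilde x=W^\top x\sim\mathcal N(0,I_N)$ and $\hat x=\tilde x/\|\tilde x\|$, so that $u=\mathrm{sign}(y)\,\hat x$. Since $|\langle u,e\rangle|=|\langle\hat x,e\rangle|$ for every $e$, (F4) shows that $u-\mathbb Eu$ has variance proxy $C/N$. Proxies of independent summands add, which gives the second claim.

Since $\mathbb E[\tilde x\mid y]=y\tilde\theta/\nu^2$, we have $\mathbb E[\mathrm{sign}(y)\,\tilde x]=\sqrt{2/\pi}\,\tilde\theta/\nu$. Given $\tilde x$, the response is Gaussian with mean $\langle\tilde x,\tilde\theta\rangle$ and variance at least $\sigma^2$. Hence $|\mathbb E[\mathrm{sign}(y)\mid\tilde x]|\le|\langle\tilde x,\tilde\theta\rangle|/\sigma$.

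The norm and the direction of $\tilde x$ are independent. For a unit vector $e$, this gives

$$\big|\mathbb E[\mathrm{sign}(y)\langle\sqrt N\hat x-\tilde x,e\rangle]\big|\le\frac1\sigma\,\mathbb E\Big[\|\tilde x\|\,\big|\sqrt N-\|\tilde x\|\big|\Big]\;\mathbb E\big|\langle\hat x,\tilde\theta\rangle\langle\hat x,e\rangle\big|\le\frac{\sqrt{2N}}\sigma\cdot\frac{\|\tilde\theta\|}N.$$

The last step uses Cauchy–Schwarz and $\mathbb E(\sqrt N-\|\tilde x\|)^2\le\mathbb E(N-\|\tilde x\|^2)^2/N=2$. ∎

The next lemma is a version of the known guarantee for sub-Gaussian mixtures (Lu and Zhou, 2016). We include a proof for completeness.

**Lemma A.5.** *Let $A_i=c_{s(i)}+Z_i\in\mathbb R^N$, where the $Z_i$ are independent and centered with variance proxy $\tau^2$. Suppose that every cluster has at least $M/(2K)$ clients and that $N=o(M\log M)$. If $S=\min_{k\ne l}\|c_k-c_l\|$ satisfies $S^2\ge8(1+\eta)\tau^2\log M$, then steps 4 and 5 of Algorithm 1 recover the clusters with probability $1-o(1)$.*

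*Proof.* Let $\mathcal E_i$ be the event that the noise matrix without row $i$ has squared norm at most $C\tau^2(M+N)$. This bound is $o(MS^2)$. By (F4) applied to the full matrix, all the $\mathcal E_i$ hold together with probability $1-o(1)$.

Fix $i$, and condition on values of the other messages for which $\mathcal E_i$ holds. Let $\bar A$ be the matrix of their means and $\hat A$ their low-rank approximation. The matrix $\hat A-\bar A$ has rank at most $2K$, and its norm is at most twice that of the noise. So $\|\hat A-\bar A\|_F^2=o(MS^2)$.

Since $\bar A$ has only $K$ distinct rows, the computed $k$-means cost is also $o(MS^2)$. By the triangle inequality, the total squared distance from the assigned centers to the true means is $o(MS^2)$. Every cluster has at least $M/(2K)-1$ rows, so every $c_k$ has a computed center $\hat c_k$ within distance $\gamma S$, for a deterministic $\gamma=o(1)$. These $K$ centers are distinct, so they are all of the computed centers.

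If $s(i)=k$, client $i$ selects $\hat c_l$ with $l\ne k$ only if the component of $Z_i$ along $\hat c_l-\hat c_k$ is at least $(\frac12-2\gamma)S$. As $Z_i$ is independent of the centers, this has probability at most

$$\exp\big(-(1-4\gamma)^2S^2/(8\tau^2)\big)\le M^{-1-\eta/2}$$

for large $M$. By a union bound, with probability $1-o(1)$ every client selects a center within $\gamma S$ of its own mean. Step 5 then labels the clients consistently. ∎

By Assumption 2, the condition on cluster sizes holds with probability $1-o(1)$. We apply Lemma A.5 conditionally on such labels and on $W$.

**Proof of Theorem 4.2.** The quantity $\rho n^*$ has order $d\log M/n^*$, so it is $o(M\log M)$. It is also $o(d)$ by (1). A valid $N$ therefore exists, and every valid $N$ tends to infinity.

For a fixed unit vector $e$, the Beta variable $\|W^\top e\|^2$ has mean $N/d$ and variance at most $2N/d^2$. So with probability $1-o(1)$, the map $W^\top$ multiplies the lengths of all $\theta_k^*$ and all $\theta_k^*-\theta_l^*$ by $(1+o(1))\sqrt{N/d}$. With $n=\lceil(1+\eta)n^*\rceil$, Lemma A.4 then gives

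$$S\ge(1-o(1))\frac{n\Delta}\nu\sqrt{\frac2{\pi d}},\qquad\tau^2=\frac{1+o(1)}{2\rho}.$$

Hence $S^2/(8\tau^2)\ge(1-o(1))(1+\eta)^2\log M$, and Lemma A.5 applies. ∎

**Proof of Theorem 4.4.** When $W=I_d$, rotational symmetry gives $\mathbb E_\theta u=\beta\theta$ for unit vectors $\theta$, with $\beta$ independent of $\theta$. By Lemma A.4, $\beta$ has order $d^{-1/2}$.

(b) Without added noise, $S\ge cn/\sqrt d$ and $\tau^2=Cn/d$. Lemma A.5 applies once $n\ge C\log M$.

(a) Each client uses disjoint sets of $n_1=\lfloor n/2\rfloor$ records in the two rounds, with budget $\rho/2$ in each. By (F3), the protocol is $\rho$-zCDP.

In round one, run steps 1–3 with $W=I_d$. With the labels random, the messages are i.i.d., and their squared sub-Gaussian norm is at most $C(1/\rho+n^2/d)$. Since $\mathbb E\,uu^\top=I/d$,

$$\mathbb E\,A_iA_i^\top=\Big(\frac1\rho+\frac{n_1}d\Big)I+T,\qquad T=\frac{n_1(n_1-1)\beta^2}K\sum_k\theta_k^*\theta_k^{*\top}.$$

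Let $\hat T$ be the empirical second-moment matrix minus this multiple of $I$. By (F4) and $M\ge d^3$, with probability $1-o(1)$,

$$\|\hat T-T\|\le\iota:=\frac Cd\Big(\frac1\rho+\frac{n^2}d\Big).$$

Let $W$ consist of the top $N$ eigenvectors of $\hat T$, where $N\ge K$ is a constant. The matrix $T$ has rank at most $K$, so by Weyl's inequality the remaining eigenvalues of $\hat T$ are at most $\iota$. Every unit vector $e$ orthogonal to the columns of $W$ therefore satisfies $e^\top Te\le2\iota$. It follows that, for every $k$,

$$\|(I-WW^\top)\theta_k^*\|^2\le\frac{2K\iota}{n_1(n_1-1)\beta^2}\le C\Big(\frac1{\rho n^2}+\frac1d\Big)=o(1).$$

In round two, run Algorithm 1 with this $W$. Given the labels, the unused records are independent of $W$. If the constant $N$ is large enough, Lemma A.4 gives

$$S\ge\frac{n_1}{\sqrt N}\Big(\sqrt{\tfrac2\pi}\,\frac{\Delta-o(1)}\nu-\frac{2\sqrt2}{\sigma\sqrt N}\Big)\ge cn,\qquad\tau^2\le\frac1\rho+Cn.$$

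Lemma A.5 applies once $n\ge C(\log M+\sqrt{\log M/\rho})$. ∎

## B Discussion

### B.1 Other privacy conventions

The constant in $n^*$ is exact for erasure of a record. Privacy under arbitrary replacement of a record is a stronger requirement, so both lower bounds still apply to it. Under replacement, Algorithm 1 has sensitivity 2, and our results place the zCDP threshold between $n^*$ and $2n^*$.

A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP (Bun and Steinke, 2016). When the hypotheses of Theorem 4.2 hold for $\rho$ of order $\varepsilon^2/\log(1/\delta)$, it therefore matches Theorem 4.3 up to a factor $O(\sqrt{\log(1/\delta)})$. We do not close this gap.

### B.2 Scope

The lower bounds require each client's own message to be private, so they do not cover a trusted server. They also do not cover $\sigma=0$, or budgets so small that $n^*$ is comparable to $d$ or larger. The upper bounds rely on isotropic Gaussian features and squared loss.
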